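# On the Convergence Rate of Structured Unseparated Methods for Separable Nonlinear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Yuan proposed two approximate Hessians for separable nonlinear least squares problems. Their main theorem says that the resulting unit-step iterations have the same asymptotic convergence rates as variable projection with Kaufman's step and with Golub and Pereyra's step. We give a short, self-contained proof, which uses one differentiation of the normal equations and Pythagoras' theorem. It applies to twice continuously differentiable data, at any stationary point where the approximate Hessian is nonsingular. It shows that corresponding methods, viewed as iterations on all the variables, have iteration matrices with the same eigenvalues and multiplicities. No determinant, Schur complement or derivative of a pseudo-inverse is computed.

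*Mathematics subject classification:* 65K05, 65H10.

*Key words:* Separable nonlinear least squares, Variable projection, Structured unseparated method, Asymptotic convergence rate.

## 1. Introduction

Fitting data by a linear combination of functions that contain unknown parameters leads to the problem

$$\min_{a\in\mathbb R^p,\ b\in\mathbb R^q}\ \psi(a,b)=\tfrac12\|\varphi(a,b)\|^2,\qquad \varphi(a,b)=y(b)-\Phi(b)a. \tag{1.1}$$

Throughout, $y:\mathbb R^q\to\mathbb R^m$ and $\Phi:\mathbb R^q\to\mathbb R^{m\times p}$ are twice continuously differentiable, the norm is Euclidean, and $x=(a,b)$.

Golub and Pereyra [1] eliminated $a$ by linear least squares and applied the Gauss-Newton method to the remaining problem in $b$. This is the variable projection method. Kaufman [2] made it cheaper by dropping one term of the Jacobian. Ruhe and Wedin [5] compared the asymptotic rates of both versions with that of the Gauss-Newton method applied directly to (1.1).

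Liu and Yuan [3] introduced two methods that update $a$ and $b$ together. Their main result [3, Theorem 3.2] equates the extreme eigenvalues governing these methods with those governing the two variable projection methods. Its proof evaluates a block determinant and relies on the analysis of the reduced problem in [5].

Shearer and Gilbert [6, §2.2] used a block factorization, which they credit to [5], to identify the reduced Hessian and both variable projection matrices as Schur complements. For least squares, their second Hessian model coincides with Liu and Yuan's second matrix. They use these identities for methods that recompute $a$ after each step, but the identities also lead to a proof of Liu and Yuan's theorem by block elimination.

Both routes express the full and the reduced matrices through partial derivatives of $\varphi$ and then match the expressions. We show that this calculation can be omitted. The correction term of Liu and Yuan is, up to sign, an orthogonal projection of the Jacobian of the reduced residual. Once this is seen, the theorem follows from Pythagoras' theorem.

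Section 2 defines the methods and explains the idea. Section 3 contains the proofs, the main one being that of Theorem 3.2. Section 4 gives an example, and Section 5 compares the argument with the earlier ones.

## 2. The Unseparated and Separated Frameworks

### 2.1. The methods

Let $A=\varphi_a=-\Phi(b)$ and $B=\varphi_b$. Let $P=AA^+=(A^+)^TA^T$ be the orthogonal projector onto the range of $A$, and put $P^\perp=I-P$. Define

$$E=\Big(\frac{\partial A^T}{\partial b_1}\varphi,\ \dots,\ \frac{\partial A^T}{\partial b_q}\varphi\Big),\qquad C=(A^+)^TE. \tag{2.1}$$

The matrix $C$ is called $\varphi_C$ in [3]. (There the minus signs in $A$ and $E$ are both omitted, which does not change $C$.) The *structured unseparated methods* [3, (2.9), (2.12), (2.13)] with unit step are

$$x_+=x-H^{(i)}(x)^{-1}\nabla\psi(x),\qquad i=1,2, \tag{2.2}$$

where

$$H^{(1)}=(A,\ B+C)^T(A,\ B+C),\qquad H^{(2)}=H^{(1)}+(0,\ C)^T(0,\ C). \tag{2.3}$$

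Both matrices are positive semidefinite with leading block $A^TA$. Hence (2.2) is defined only if $\Phi(b)$ has rank $p$, and we work where this holds. There the functions

$$\hat a(b)=\Phi(b)^+y(b),\qquad r(b)=\varphi(\hat a(b),b),\qquad \hat\psi(b)=\tfrac12\|r(b)\|^2$$

are twice continuously differentiable, and $r$ satisfies the normal equations

$$A(b)^Tr(b)=0. \tag{2.4}$$

Write $R=r'(b)$, and evaluate $B$ at $(\hat a(b),b)$. The *variable projection methods* are

$$b_+=b-\hat H^{(i)}(b)^{-1}\nabla\hat\psi(b),\qquad a_+=\hat a(b_+), \tag{2.5}$$

where

$$\hat H^{(1)}=(P^\perp B)^T(P^\perp B)\quad\text{(Kaufman)},\qquad \hat H^{(2)}=R^TR\quad\text{(Golub and Pereyra)}. \tag{2.6}$$

### 2.2. Motivation of the proof

Measure $a$ from its optimal value $\hat a(b)$. The residual becomes $\varphi(\hat a(b)+u,b)=A(b)u+r(b)$, and the two terms are orthogonal by (2.4). This gives the familiar identity of linear least squares,

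$$\psi(\hat a(b)+u,\ b)=\tfrac12\|A(b)u\|^2+\hat\psi(b). \tag{2.7}$$

So the objective splits into a quadratic in $u$ and the reduced objective. We shall see that $H^{(1)}$ and $H^{(2)}$ split in the same way, with the same quadratic in $u$.

## 3. Convergence Analysis

The two theorems below are numbered as in [3]. Their proofs are independent of each other.

### 3.1. Local convergence rate

For completeness we first treat zero residuals, by the standard argument for Newton-like methods.

**Theorem 3.1.** *Let $i\in\{1,2\}$. Suppose that $\varphi(x^*)=0$, that $H^{(i)}(x^*)$ is positive definite, and that $\nabla^2\psi$ and $(H^{(i)})^{-1}$ are Lipschitz continuous near $x^*$. Then (2.2) satisfies $\|x_+-x^*\|=O(\|x-x^*\|^2)$ as $x\to x^*$.*

*Proof.* At $x^*$ we have $C=0$, so $H^{(i)}$ and $\nabla^2\psi$ both equal $G=(A,B)^T(A,B)$. With $e=x-x^*$,

$$x_+-x^*=e-\big(G^{-1}+O(\|e\|)\big)\big(Ge+O(\|e\|^2)\big)=O(\|e\|^2).\qquad\square$$

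### 3.2. Asymptotic convergence rate

As in [3], the asymptotic rate of an iteration $x_+=h(x)$ at a fixed point $x^*$ is $-\ln\rho(h'(x^*))$, where $\rho$ is the spectral radius. We call the eigenvalues of $h'(x^*)$ the *eigenvalues of the method*. They are real for all methods considered here, and we denote the smallest by $\alpha$ and the largest by $\beta$.

Let $x^*=(a^*,b^*)$ be a stationary point of $\psi$. Then $a^*=\hat a(b^*)$ and $\nabla\hat\psi(b^*)=0$. From now on, matrices without arguments are evaluated at this point.

Since the gradient vanishes at $x^*$, the iteration (2.2) has derivative $I-(H^{(i)})^{-1}\nabla^2\psi$ there. Its eigenvalues are those of

$$(H^{(i)}-\nabla^2\psi)z=\lambda H^{(i)}z,\qquad z\in\mathbb R^{p+q}. \tag{3.1}$$

In (2.5) the new point does not depend on $a$. The derivative therefore has $p$ zero columns and lower right block $I-(\hat H^{(i)})^{-1}\nabla^2\hat\psi$. Its eigenvalues are $p$ zeros together with those of

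$$(\hat H^{(i)}-\nabla^2\hat\psi)v=\lambda\hat H^{(i)}v,\qquad v\in\mathbb R^{q}. \tag{3.2}$$

**Theorem 3.2.** *Let $x^*$ be a stationary point of $\psi$ with $\operatorname{rank}\Phi(b^*)=p$, and let $i\in\{1,2\}$. Then $H^{(i)}$ is positive definite if and only if $\hat H^{(i)}$ is. In that case the eigenvalues of (3.1), counted with multiplicity, are $p$ zeros together with those of (3.2). Thus the methods (2.2) and (2.5) have the same eigenvalues and the same asymptotic rate. In particular, for $i=1$ and $i=2$ respectively,*

$$\alpha^{(1)}=\alpha^{K},\quad\beta^{(1)}=\beta^{K};\qquad \alpha^{(2)}=\alpha^{GP},\quad\beta^{(2)}=\beta^{GP}, \tag{3.3}$$

*where $K$ and $GP$ refer to the methods of Kaufman and of Golub and Pereyra.*

*Proof.* The chain rule gives $R=A\hat a'+B$, so $P^\perp R=P^\perp B$. Differentiating (2.4) gives $A^TR+E=0$. Multiplying this by $(A^+)^T$, we obtain

$$C=-PR. \tag{3.4}$$

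Every $z\in\mathbb R^{p+q}$ can be written uniquely as $z=(u+\hat a'v,\ v)$ with $u\in\mathbb R^p$ and $v\in\mathbb R^q$. Then

$$(A,\ B+C)z=Au+(R+C)v=Au+P^\perp Rv,\qquad (0,\ C)z=-PRv.$$

By Pythagoras' theorem,

$$z^TH^{(1)}z=\|Au\|^2+\|P^\perp Rv\|^2,\qquad z^TH^{(2)}z=\|Au\|^2+\|Rv\|^2.$$

In view of (2.6), this says that

$$z^TH^{(i)}z=\|Au\|^2+v^T\hat H^{(i)}v. \tag{3.5}$$

As $A$ has full column rank, the assertion about definiteness follows.

The curve $x(t)=(\hat a(b^*+tv)+tu,\ b^*+tv)$ has $x(0)=x^*$ and $x'(0)=z$. By (2.7),

$$\psi(x(t))=\tfrac12t^2\|A(b^*+tv)u\|^2+\hat\psi(b^*+tv).$$

Taking the second derivative at $t=0$ and using $\nabla\psi(x^*)=0$, we get

$$z^T\nabla^2\psi\,z=\|Au\|^2+v^T\nabla^2\hat\psi\,v. \tag{3.6}$$

An invertible linear change of variables in a pair of quadratic forms preserves their generalized eigenvalues. By (3.5) and (3.6), problem (3.1) in the variables $(u,v)$ is

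$$\begin{pmatrix}0&0\\0&\hat H^{(i)}-\nabla^2\hat\psi\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\lambda\begin{pmatrix}A^TA&0\\0&\hat H^{(i)}\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}.$$

The first block contributes $p$ zeros, and the second block is (3.2). $\square$

**Remark 3.1.** The proof in [3] compares only nonzero eigenvalues. For (3.3) to hold as written, variable projection must be regarded as an iteration on $(a,b)$, as in (2.5). If instead $\hat\alpha^{(i)}$ and $\hat\beta^{(i)}$ denote the extreme eigenvalues of (3.2) alone, Theorem 3.2 gives

$$\alpha^{(i)}=\min\{0,\hat\alpha^{(i)}\},\qquad \beta^{(i)}=\max\{0,\hat\beta^{(i)}\}.$$

Section 4 shows that the zero eigenvalue cannot be ignored. The asymptotic rate is the same under either convention.

Liu and Yuan combine their theorem with inequalities drawn from [5] to compare their methods with the Gauss-Newton method, which uses $H^{GN}=(A,B)^T(A,B)$ in (2.2). These inequalities [3, Proposition 3.1] also follow from (3.5) and (3.6).

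**Corollary 3.1.** *If $x^*$ is a local minimizer of $\psi$ and $H^{(1)}$ is positive definite, then $H^{(2)}$ and $H^{GN}$ are positive definite, and*

$$\alpha^{GN}\le\alpha^{(1)}\le\alpha^{(2)}\le0\le\beta^{(1)}\le\beta^{(2)}\le\beta^{GN}.$$

*Proof.* Definiteness follows from $H^{(2)}\succeq H^{(1)}$ and from

$$z^TH^{GN}z=\|Au+Rv\|^2=\|Au+PRv\|^2+v^T\hat H^{(1)}v.$$

For each of the three matrices $H$, the numbers $\alpha$ and $\beta$ are the extreme values of the Rayleigh quotient $1-z^T\nabla^2\psi\,z/z^THz$. The four inner inequalities hold because $\nabla^2\psi\succeq0$, $H^{(2)}\succeq H^{(1)}$, and $0$ is an eigenvalue of (3.1).

For $H^{GN}$ the quotient is

$$1-\frac{\|Au\|^2+v^T\nabla^2\hat\psi\,v}{\|Au+Rv\|^2}.$$

It equals $0$ when $v=0$. When $u=0$, it equals the Rayleigh quotient of (3.2) for $i=2$. When $u=-A^+Rv$, it is at most the Rayleigh quotient of (3.2) for $i=1$. The two outer inequalities now follow from Theorem 3.2. $\square$

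## 4. A Numerical Example

Take $p=q=1$, $y(b)=(b,b,1)^T$ and $\Phi(b)=(1,0,-b/2)^T$, so that $\varphi=(b-a,\ b,\ 1+ab/2)^T$. The origin is a strict local minimizer with nonzero residual. There

$$A=(-1,0,0)^T,\quad B=(1,1,0)^T,\quad C=(-\tfrac12,0,0)^T,\quad R=(\tfrac12,1,0)^T,$$

in agreement with (3.4). The full matrices are

$$\nabla^2\psi=\begin{pmatrix}1&-\frac12\\-\frac12&2\end{pmatrix},\quad H^{(1)}=\begin{pmatrix}1&-\frac12\\-\frac12&\frac54\end{pmatrix},\quad H^{(2)}=\begin{pmatrix}1&-\frac12\\-\frac12&\frac32\end{pmatrix},\quad H^{GN}=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$

The reduced ones are $\nabla^2\hat\psi=\frac74$, $\hat H^{(1)}=1$ and $\hat H^{(2)}=\frac54$.

**Table 4.1.** Eigenvalues at the origin.

| Matrix | Full problem (3.1) | Reduced problem (3.2) |
|---|---|---|
| $H^{(1)}$ | $-3/4,\ 0$ | $-3/4$ |
| $H^{(2)}$ | $-2/5,\ 0$ | $-2/5$ |
| $H^{GN}$ | $(-1\pm\sqrt2)/2$ | not applicable |

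Here $\beta^{(i)}=0>\hat\beta^{(i)}$, which illustrates Remark 3.1. Both structured methods converge locally, whereas the unit-step Gauss-Newton method has spectral radius greater than one.

## 5. Discussions

The ingredients of the proof have precedents. The substitution $z=(u+\hat a'v,v)$ is the one that block elimination performs in [5, 6]. The case $u=0$ of (3.6) is the known fact that the reduced Hessian is the full Hessian restricted to the tangent space of the graph of $\hat a$; see, for example, [4, §2.3]. Differentiating the normal equations is a standard device. In the form $R=P^\perp B-C$, identity (3.4) is the Jacobian formula of [1]. It also shows that $R^TR=B^TP^\perp B+C^TC$, the form of Golub and Pereyra's matrix used in [3, 6].

The simplification comes from using this identity to express $C$ through $R$, so that $R$ is never expanded. A proof along the lines of [3] or [6] has three calculations to carry out or to cite:

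1. It writes out the blocks of $\nabla^2\psi$ and solves for $\hat a'$, to identify $\nabla^2\hat\psi$ as a Schur complement.
2. It computes the Schur complements of the approximate Hessians, or of the whole pencil.
3. It matches the result with the formula for the derivative of the projector.

Here the first is replaced by (2.7), and the other two by (3.4) and Pythagoras' theorem. No explicit formula for $\hat a'$, $\nabla^2\psi$ or $\nabla^2\hat\psi$ is needed, and both methods are handled at once.

Like the theorems of [3], our results are local and concern unit steps. They make no assertion about the effect of line searches, damping or trust regions.
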